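\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title[Residual continuity of quasiconvex functions]{A short proof of Rabier's criterion for residual continuity of quasiconvex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rabier characterized, through their lower level sets, the real-valued quasiconvex functions on a Baire topological vector space whose discontinuities form a set of first category. We give a short, self-contained proof of this theorem, with all six of its equivalent conditions. Convexity enters through a single standard fact: a convex set with an interior point has the same interior as its closure. The argument also shows that the level sets $f^{-1}(\alpha)$ of such a function have nowhere dense boundary, except for at most one $\alpha$.
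\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $X$ be a real topological vector space (tvs). With a function $f:X\to\mathbb{R}$ and a number $\alpha\in\mathbb{R}$ we associate the sets
\begin{equation}\label{levels}
F_\alpha:=\{x\in X:f(x)<\alpha\},\qquad F'_\alpha:=\{x\in X:f(x)\le\alpha\}.
\end{equation}
One calls $f$ quasiconvex when all the $F_\alpha$, or equivalently all the $F'_\alpha$, are convex.

On $\mathbb{R}^N$, such a function is differentiable, hence continuous, almost everywhere (Crouzeix \cite{Cr81}, \cite{Cr82}). In infinite dimensions even a linear form may have no point of continuity. Rabier \cite{Ra13} found the exact dividing line when $X$ is a Baire space, that is, when its nonempty open sets are of second category. He proved that the discontinuities of a quasiconvex function $f$ form a set of first category precisely when, for every $\alpha\in\mathbb{R}$,
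\begin{equation}\label{R}
\Int F'_\alpha=\emptyset\quad\Longrightarrow\quad F_\alpha\text{ is nowhere dense}.
\end{equation}
His full statement \cite[Corollary 5.3]{Ra13} lists four more equivalent conditions. It is reproduced as Corollary \ref{main} below, and the purpose of this note is to prove it directly.

The proof of sufficiency in \cite{Ra13} passes through nine preliminary results. It compares the pointwise extrema of $f$ with its extrema modulo sets of first category, and uses this to determine the common points of continuity of two quasiconvex functions that agree on a residual set. The outcome is applied to $f$ and its upper semicontinuous hull, which is known to be residually continuous. Necessity rests on a lemma about convex sets and category \cite[Lemma 3.1]{Ra13}.

We know of no other proof of the full theorem. The closest work is Rabier's sequel \cite{Ra15}, which quotes the theorem and then, in the proofs of its Theorems 3.2 and 3.3, covers the discontinuities by countably many boundaries $\partial F_\alpha$ in order to place them in null sets. Although this is not pointed out there, the same covering yields the implication (v) $\Rightarrow$ (i) of Corollary \ref{main}. Coverings of this kind are classical in general topology; compare the theory of simply continuous functions \cite{Ne73}.

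Our argument has two steps. First, we cover the discontinuities by the sets $\overline{\{f<q\}}\cap\overline{\{f>q\}}$ with $q$ rational. Condition (\ref{R}) makes each of these nowhere dense, so sufficiency follows without singling out any critical level. Second, if $F_\beta$ has an interior point for every $\beta>\gamma$, then $f\le\gamma$ on $\Int\overline{F_\gamma}$. A version of this observation for upper semicontinuous functions occurs, for a different purpose, in the proof of \cite[Theorem 7.3]{Ra13}. Here it gives both the necessity of (\ref{R}) and the sufficiency of Rabier's condition (vi), which is the implication that the long argument of \cite{Ra13} establishes. None of the nine preliminary results is needed, nor is any fact about semicontinuous functions.

Section \ref{convex} contains everything that depends on convexity, and Section \ref{residual} the proof of the theorem. Section \ref{complements}, on which the proof does not rely, treats the level sets $f^{-1}(\alpha)$ and the role of the Baire assumption. The space $X$ is never required to be Hausdorff or locally convex, and category is always taken in $X$.

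\section{Interiors of convex sets and of lower level sets}\label{convex}

In this section $X$ is any tvs. The first lemma is a textbook fact, which is also used in \cite[Remark 3.1]{Ra13}. We include its proof.

\begin{lemma}\label{lmC}
If $C\subset X$ is convex and $\Int C\ne\emptyset$, then $\Int\overline{C}=\Int C$ and $\partial C$ is nowhere dense.
\end{lemma}

\begin{proof}
We show that every $x\in\Int\overline{C}$ lies in $C$, and may take $x=0$. Choose $v\in\Int C$ and $t>0$ so small that $-tv\in\overline{C}$. The open set $-t\Int C$ contains $-tv$, so it meets $C$. Hence $-tw\in C$ for some $w\in C$, and $0\in[w,-tw]\subset C$.

Thus $\Int\overline{C}=\Int C$, and the closed set $\partial C=\overline{C}\setminus\Int\overline{C}$ has empty interior.
\end{proof}

\begin{lemma}\label{lmF}
Let $f:X\to\mathbb{R}$ be quasiconvex and let $\gamma\in\mathbb{R}$. If $\Int F_\beta\ne\emptyset$ for every $\beta>\gamma$, then $\Int\overline{F_\gamma}\subset F'_\gamma$.
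\end{lemma}

\begin{proof}
By Lemma \ref{lmC}, $\Int\overline{F_\gamma}\subset\bigcap_{\beta>\gamma}\Int\overline{F_\beta}\subset\bigcap_{\beta>\gamma}F_\beta=F'_\gamma$.
\end{proof}

\section{Characterization of residual continuity}\label{residual}

We first deal with the criterion (\ref{R}), still in an arbitrary tvs. From now on, $D$ denotes the set of points at which $f$ is discontinuous.

\begin{theorem}\label{criterion}
Let $X$ be a tvs and let $f:X\to\mathbb{R}$ be quasiconvex.
\begin{itemize}
\item[(a)] If (\ref{R}) holds for every $\alpha\in\mathbb{R}$, then $D$ is of first category.
\item[(b)] If $X\setminus D$ is dense, then (\ref{R}) holds for every $\alpha\in\mathbb{R}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $x\in D$, there is a rational $q$ such that either $f(x)<q$ and $x\in\overline{\{f>q\}}$, or $f(x)>q$ and $x\in\overline{\{f<q\}}$. Hence $D$ is covered by the countably many sets
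\[
E_q:=\overline{\{f<q\}}\cap\overline{\{f>q\}}=\overline{F_q}\setminus\Int F'_q,\qquad q\in\mathbb{Q}.
\]
If $\Int F'_q=\emptyset$, then $E_q=\overline{F_q}$ is nowhere dense by (\ref{R}). Otherwise, $E_q\subset\partial F'_q$ is nowhere dense by Lemma \ref{lmC}.

(b) Suppose that $U:=\Int\overline{F_\alpha}\ne\emptyset$, and pick a point of continuity $x\in U$. Then $f(x)\le\alpha$, so $x\in\Int F_\beta$ for every $\beta>\alpha$. Lemma \ref{lmF} gives $U\subset F'_\alpha$, whence $\Int F'_\alpha\ne\emptyset$.
\end{proof}

Now let $X$ be a Baire tvs. Residual sets are then dense, so Theorem \ref{criterion} already contains the equivalence stated in the Introduction. Rabier's remaining conditions involve his topological essential infimum of $f$,
\begin{equation}\label{m}
m:=\inf\{\alpha\in\mathbb{R}:F_\alpha\text{ is of second category}\}.
\end{equation}
We have $m<\infty$ because $X=\bigcup_{n\ge1}F_n$. The set $F_\alpha$ is of second category for $\alpha>m$ and, if $m$ is finite, $F_m=\bigcup_{n\ge1}F_{m-1/n}$ is of first category. If $m=-\infty$, requirements on the levels $\alpha<m$ are void.

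\begin{corollary}[Rabier]\label{main}
For a quasiconvex function $f:X\to\mathbb{R}$ on a Baire tvs, conditions \textup{(i)--(vi)} below are equivalent.
\begin{itemize}
\item[(i)] $D$ is of first category.
\item[(ii)] (\ref{R}) holds for every $\alpha\in\mathbb{R}$.
\item[(iii)] (\ref{R}) holds for every real $\alpha\ne m$.
\item[(iv)] $\Int F'_\alpha\ne\emptyset$ for $\alpha>m$, and $F_\alpha$ is nowhere dense for $\alpha<m$.
\item[(v)] $\Int F_\alpha\ne\emptyset$ for $\alpha>m$, and $F_\alpha$ is nowhere dense for $\alpha<m$.
\item[(vi)] $\Int F_\alpha\ne\emptyset$ for $\alpha>m$, and $f^{-1}(m)\cap\overline{F_\alpha}$ is of first category for $\alpha<m$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{criterion} gives (i) $\Leftrightarrow$ (ii).

The steps from (ii) to (vi) are routine and are the same as in \cite{Ra13}. Both (ii) $\Rightarrow$ (iii) and (v) $\Rightarrow$ (vi) are immediate. For (iii) $\Rightarrow$ (iv), note that $F_\alpha$ is not nowhere dense when $\alpha>m$, while $F'_\alpha\subset F_m$ has empty interior when $\alpha<m$. For (iv) $\Rightarrow$ (v), use $F'_\beta\subset F_\alpha$ with $m<\beta<\alpha$.

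(vi) $\Rightarrow$ (ii). Suppose that $U:=\Int\overline{F_\alpha}\ne\emptyset$, and put $\gamma:=\max\{\alpha,m\}$. By (vi) and Lemma \ref{lmF}, $U\subset\Int\overline{F_\gamma}\subset F'_\gamma$. If $\alpha<m$, this places $U$ inside
\[
F_m\cup\bigl(f^{-1}(m)\cap\overline{F_\alpha}\bigr),
\]
a set of first category, which is impossible in a Baire space. Therefore $\gamma=\alpha$ and $\Int F'_\alpha\ne\emptyset$.
\end{proof}

\section{Complements}\label{complements}

An application of the criterion in \cite[Theorem 6.3]{Ra13} is a dichotomy for the level sets $f^{-1}(\alpha)$, obtained there by composing $f$ with step functions. Lemma \ref{lmC} gives it directly, in a slightly sharper form.

\begin{theorem}\label{levelsets}
Let $f:X\to\mathbb{R}$ be a quasiconvex function on a Baire tvs, with $D$ of first category. For every real $\alpha\ne m$, the boundary of $f^{-1}(\alpha)$ is nowhere dense. In particular, $f^{-1}(\alpha)$ is nowhere dense unless it has an interior point.
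\end{theorem}

\begin{proof}
We use condition (v) of Corollary \ref{main}. If $\alpha<m$, then $f^{-1}(\alpha)$ lies in the nowhere dense set $F_\beta$ for any $\beta\in(\alpha,m)$. If $\alpha>m$, the convex sets $F_\alpha\subset F'_\alpha$ have interior points. The boundary of $f^{-1}(\alpha)=F'_\alpha\setminus F_\alpha$ lies in $\partial F'_\alpha\cup\partial F_\alpha$, which is nowhere dense by Lemma \ref{lmC}. For the last assertion, a set without interior points is contained in its boundary.
\end{proof}

Finally, although Theorem \ref{criterion} holds in every tvs, neither of its parts can be reversed without the Baire assumption.

\begin{example}
Let $X$ be the space of finitely supported real sequences $(x_k)_{k\ge1}$ with the supremum norm. It is of first category in itself, so $D$ is of first category for every function on $X$. For the discontinuous linear form $f(x)=\sum_kx_k$, each $F_\alpha$ is dense and each $F'_\alpha$ has empty interior. Thus the converse of (a) fails.

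Next, let $f(x):=\min\{n\ge0:x_k=0\text{ for all }k>n\}$. Each $F_\alpha$ is empty or a finite dimensional subspace, hence convex and nowhere dense. So $f$ is quasiconvex and satisfies (\ref{R}), but it is unbounded on every nonempty open set. Thus $D=X$ and the converse of (b) fails.
\end{example}

\end{document}
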